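# Choosing Block Preconditioners for Interior Point Methods: Inapproximability and a Remedy via Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-factorization interior point method of Karim and Solomonik, every Newton system has the matrix $D+M$, where $M$ is a fixed $m\times m$ Schur complement and $D$ is diagonal. We ask whether polynomial time, spent once on $M$, can find a nearly optimal cheap preconditioner. For preconditioners that rely on a low-rank balanced cut, the answer is no unless P = NP. This class includes block Jacobi, exactly factorized sparse matrices with small fronts, hierarchically semiseparable matrices, and their low-rank corrections. Fix $\varepsilon\in(0,1)$, and suppose that block Jacobi with some unknown blocks of size $m^{\varepsilon}$ has condition number $m^{o(1)}$. It is NP-hard to reach condition number $m^{1/\varepsilon}$, even with a cut of rank $m^{1-\varepsilon}$ and after discarding $m^{1-\varepsilon}$ eigenvalues at each end of the spectrum. A second gap, $1+o(1)$ versus $2^{(\log m)^{\Omega(1)}}$, also holds. We then show that overlap avoids this obstruction. Suppose $M$ has polynomially bounded condition number, and some block diagonal preconditioner with blocks of size $\beta$ achieves condition number $m^{o(1)}$. Then one semidefinite program yields overlapping blocks of size $\beta m^{o(1)}$ whose additive Schwarz preconditioner achieves $\beta^3m^{o(1)}$ for every $D$.

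## 1. Introduction

We consider interior point methods (IPMs) for the convex quadratic program (QP)

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad Cx\ge d. \tag{1.1}
$$

Here $H$ is symmetric positive definite (SPD), $A$ has $m_1$ independent rows, and $C$ has $m$ rows. Karim and Solomonik [1] factorize the equality-constrained part of the KKT matrix once. Each iteration then applies the conjugate gradient method (CG) to

$$
K=D+M, \tag{1.2}
$$

where $M$ is fixed and only the positive diagonal matrix $D$ changes. Their preconditioners, $P_L=D$ and $P_H=D+CH^{-1}C^T$, leave at most $n-m_1$ and $m_1$ non-unit eigenvalues, respectively. Neither bound is useful when $m_1\approx n/2$, and $P_H$ may be expensive to factorize. The choice of method is left to knowledge of the application.

Both preconditioners replace $M$ by a simpler fixed matrix, and any spectral approximation of $M$ remains valid after adding $D$. This suggests searching for the best cheap approximation once, during setup. For direct solvers the analogous search is tractable, since the smallest possible front size $\tau$ can be approximated within a factor $O(\sqrt{\log\tau})$ [2]. We show that preconditioning behaves very differently.

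Call a preconditioner *$r$-separable* if some balanced split of its indices has an off-diagonal block of rank at most $r$. Our first result (Theorem 4.4) concerns QPs for which block Jacobi, with hidden blocks of size $m^\varepsilon$, is effective for every $D$. Unless P = NP, no polynomial-time method that returns $m^{1-\varepsilon}$-separable SPD preconditioners comes close to it. For an absolute constant $\alpha>0$:

- If the hidden blocks achieve condition number $1+(\log m)^{-\alpha}$, it is hard to achieve $2^{(\log m)^\alpha}$.
- If they achieve $2^{(\log m)^{1-\alpha}}$, it is hard to achieve $m^{1/\varepsilon}$.

Both statements survive the removal of $m^{1-\varepsilon}$ outlying eigenvalues at each end.

Our second result (Theorem 5.3) competes with the hidden blocks without finding them. It computes overlapping blocks in polynomial time, and the same blocks serve for every $D$. Its bounds involve a small power of the condition number of $M$. When $M$ is singular, a lower bound on $D$ is needed. Table 1 compares the results.

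| Preconditioner | Structure | Condition number | Status |
|---|---|---|---|
| Best block Jacobi | disjoint blocks of size $m^\varepsilon$ | $2^{(\log m)^{1-\alpha}}$ | assumed to exist |
| Any separable matrix | cut of rank $m^{1-\varepsilon}$ | $m^{1/\varepsilon}$ | NP-hard to find |
| Additive Schwarz | overlapping blocks of size $m^{\varepsilon+o(1)}$ | $m^{3\varepsilon+o(1)}$ | found in polynomial time |

*Table 1. What can be computed under the assumption in the first row, when $M$ has condition number $m^{O(1/\varepsilon)}$.*

## 2. Background on interior point methods

With multipliers $\lambda,\nu$ and slacks $s$, the central path of (1.1) is defined by

$$
Hx+c=A^T\lambda+C^T\nu,\qquad Ax=b,\qquad Cx-d=s,\qquad s_i\nu_i=\mu,\qquad s,\nu>0 .
$$

Eliminating all Newton unknowns except $\Delta\nu$ gives (1.2), with $D=\operatorname{diag}(s_i/\nu_i)$ and

$$
M=C\bigl(H^{-1}-H^{-1}A^T(AH^{-1}A^T)^{-1}AH^{-1}\bigr)C^T\succeq0 . \tag{2.1}
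$$

A product with $M$ takes products with $C$ and $C^T$ and one solve with the fixed matrix $F=\left[\begin{smallmatrix}-H&A^T\\A&0\end{smallmatrix}\right]$ [1].

For SPD matrices $P$ and $K$, let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $P^{-1}K$. For $0\le r<m/2$, define

$$
\kappa_r(P,K)=\lambda_{r+1}/\lambda_{m-r}.
$$

The case $r=0$ is the usual condition number, written $\kappa(P,K)$. If there are at most $r$ non-unit eigenvalues, then $\kappa_r=1$. Thus $\kappa_r$ covers both measures of quality used in [1].

Logarithms are in base two, and $\circ$ denotes the entrywise product. Block diagonal structure is understood up to a symmetric permutation.

## 3. Preconditioners for the reduced system

### 3.1. Separable preconditioners

A symmetric $m\times m$ matrix $P$ is **$r$-separable** if

$$
\operatorname{rank}P[T,T^c]\le r\quad\text{for some }T\text{ with }m/3\le|T|\le2m/3 .
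$$

A block diagonal matrix with blocks of size at most $m/3$ is $0$-separable. A hierarchically semiseparable matrix of rank $r$, on any binary tree, is $r$-separable: descend to the larger child until the cluster has at most $2m/3$ indices. Adding a diagonal preserves $r$, and adding a matrix of rank $j$ increases it by at most $j$. The class also contains sparse preconditioners with small fronts, even if they use auxiliary variables.

**Lemma 3.1.** *Let $m\ge2$. If $P$ is a Schur complement of a symmetric matrix $\mathcal K$ whose graph has treewidth $\tau$, then $P$ is $(\tau+1)$-separable. This includes $P=\mathcal K$.*

*Proof.* Let $J$ be the set of eliminated indices. Removing at most $\tau+1$ vertices splits the graph into two nonadjacent parts, each with at most $2m/3$ indices outside $J$ [3]. Distribute the removed vertices to obtain a split $(U,U^c)$ for which $T=U\setminus J$ is balanced. Their rows and columns cover every nonzero of $\mathcal K[U,U^c]$, so that block has rank at most $\tau+1$.

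Now $\operatorname{rank}P[T,T^c]=\operatorname{rank}\mathcal K[J\cup T,J\cup T^c]-|J|$. Deleting the rows $J\setminus U$ and the columns $J\cap U$ lowers the latter rank by at most $|J|$ and leaves $\mathcal K[U,U^c]$. ∎

In particular, $P_L$ is $0$-separable, and $P_H$ is $r$-separable whenever its sparse Cholesky factorization has fronts of size at most $r$. Incomplete factorizations, sparse approximate inverses, multigrid, and overlapping Schwarz methods need not be separable with small $r$.

### 3.2. Earlier work on choosing a preconditioner

Optimal preconditioning with a prescribed diagonal or block pattern is a convex problem [4, 5]. Near-optimal hierarchical approximations are available for a prescribed tree [6, 7], and robust coarse spaces for prescribed subdomains [8]. For exact off-diagonal ranks, finding the best tree is fixed-parameter tractable [9]. A different line of work reduces the number of matrix inversions in an IPM [10].

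The closest work on choosing the blocks themselves is by Vecharynski, Saad, and Sosonkina [11]. They measure a split by the angle between its two coordinate subspaces and derive partitioning heuristics. NP-hardness is known for minimum fill [12] and for spectral discrepancy [13]. We know of no earlier inapproximability result for the condition number attainable by choosing blocks or separators.

## 4. Hardness of choosing a separable preconditioner

The reduction follows the long-code method [14], in the form used for promise constraint satisfaction [15]. The new ingredient is a matrix for which every split with a moderate condition number is a Boolean function of low degree. Amplification by many copies of a gadget is familiar from graph partitioning [16].

### 4.1. Results used

A *label cover* instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge $e=(u,v)$. Labels $a_u\in\Sigma$ and $a_v\in\Sigma'$ satisfy $e$ if $\pi_e(a_u)=a_v$. The *value* is the largest fraction of edges that one labeling satisfies.

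The *degree* of a Boolean function is that of its real multilinear polynomial. Its *sensitivity* at a point is the number of single-bit flips that change its value. We use the following published results.

- **(F1)** [17] For $1/\log n_\varphi\le\eta\le1/2$, a 3SAT formula of size $n_\varphi$ can be turned in polynomial time into a label cover instance with alphabets of size $2^{(1/\eta)^{O(1)}}$. The value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.
- **(F2)** [18] The degree of a Boolean function is at most the square of its maximum sensitivity.
- **(F3)** [19] For a Boolean function of degree $h$ and any point, a family of disjoint sets of bits, each of which changes the value when flipped, has at most $2h^2$ members.
- **(F4)** [20, §8] For every square $N$ there is an explicit loopless multigraph on $N$ vertices, of maximum degree at most $8$, in which each set $U$ with $|U|\le N/2$ has $\Omega(|U|)$ outgoing edges.

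### 4.2. Spectral analysis of one cube

For $\gamma>1$, define a matrix indexed by $\{0,1\}^q$,

$$
G_q=G_1^{\otimes q},\qquad G_1=\frac12\begin{bmatrix}\gamma+1&\gamma-1\\ \gamma-1&\gamma+1\end{bmatrix}.
$$

The eigenvalues of $G_1$ are $\gamma$ and $1$, so $I\preceq G_q\preceq\gamma^qI$.

**Lemma 4.1.** *Let $\xi:\{0,1\}^q\to\{0,1\}$, let $E=\operatorname{diag}((-1)^{\xi(z)})$, and let $k\ge1$ be an integer.*

1. *Suppose $\xi$ is constant or $\xi(z)=z_j$. Let $\widehat G_q$ be $G_q$ with the entries between the two level sets of $\xi$ set to zero. Then*
$$
\tfrac{2}{\gamma+1}\widehat G_q\preceq G_q\preceq\tfrac{2\gamma}{\gamma+1}\widehat G_q. \tag{4.1}
$$
2. *If $EG_qE\preceq\gamma^kG_q$ and $\gamma\ge16$, then $\deg\xi\le2k$.*
3. *If $EG_qE\preceq\gamma^kG_q$ and $\gamma\ge1+1/k$, then $\deg\xi\le(400k^3)^2$.*

*Proof.* (1) The constant case is immediate. Otherwise $\widehat G_q$ is obtained by replacing the $j$th tensor factor with $\frac{\gamma+1}2I$.

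For the other parts, put $\rho=\sqrt\gamma$. Write $(-1)^\xi$ as a multilinear polynomial $\chi(y)=\sum_S\widehat\chi(S)\prod_{j\in S}y_j$ in the variables $y_j=(-1)^{z_j}$. In the orthonormal eigenbasis of $G_1$, the matrix $G_1^{1/2}\operatorname{diag}(1,-1)G_1^{-1/2}$ is

$$
Z=\begin{bmatrix}0&\rho\\ \rho^{-1}&0\end{bmatrix}.
$$

Let $Z_S$ be the tensor product with $Z$ in the positions of $S$ and $I$ elsewhere. The hypothesis says that

$$
\Bigl\|\sum_S\widehat\chi(S)Z_S\Bigr\|=\|G_q^{1/2}EG_q^{-1/2}\|\le\rho^k. \tag{4.2}
$$

(2) The first row of the sum in (4.2) has the entries $\widehat\chi(S)\rho^{|S|}$. The polynomial of $\xi$ in $z$ has integer coefficients. Hence some $S$ with $|S|=\deg\xi$ has $|\widehat\chi(S)|\ge2^{-|S|}$. It follows that $(\rho/2)^{\deg\xi}\le\rho^k$. Since $\rho/2\ge\rho^{1/2}$, the claim follows.

(3) We bound the sensitivity through a univariate polynomial, as in [19]. Fix $a\in\{\pm1\}^q$ and let $\psi(y)=\chi(ya)$. Each sensitive coordinate contributes $\chi(a)$ to $\psi'(1)$, and the others contribute zero. So the sensitivity at $a$ is $|\psi'(1)|$.

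The unit vector $u=(1,e^{i\phi})^T/\sqrt2$ satisfies $u^*Zu=(w+w^{-1})/2$ with $w=\rho e^{i\phi}$. Apply (4.2) to a tensor product of such vectors, using $\phi$ or $\phi+\pi$ according to the sign of $a_j$. This gives

$$
|\psi((w+w^{-1})/2)|\le\rho^k\qquad(|w|=\rho).
$$

For $|w|=1$ the bound is $1$, by multilinearity.

Expand $\psi=\psi_0+2\sum_{j\ge1}\psi_jT_j$ in Chebyshev polynomials. The $\psi_j$ are the Laurent coefficients of $\psi((w+w^{-1})/2)$. Cauchy's estimate and $\rho^{2k}\ge2$ give

$$
|\psi_j|\le\min(1,\rho^{k-j})\le2^{(k-j)/(2k)}.
$$

Since $T_j'(1)=j^2$ and $1-2^{-1/(2k)}\ge1/(4k)$,

$$
|\psi'(1)|\le2\sqrt2\sum_{j\ge1}j^22^{-j/(2k)}\le4\sqrt2\,(4k)^3\le400k^3 .
$$

Now apply (F2). ∎

### 4.3. Encoding label cover by cubes

Fix a label cover instance without isolated vertices and an integer $h\ge1$. For each edge $e=(u,v)$, order $\Sigma$ so that every fiber of $\pi_e$ is consecutive. An *$e$-interval* is a nonempty consecutive set in this order.

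For every $e=(u,v)$ and every tuple $(J_1,\dots,J_q)$ of disjoint $e$-intervals with $1\le q\le2h$, create a copy of $\{0,1\}^q$. Give its point $z$ the symbol $(u,\bigcup_{j:z_j=1}J_j)$. The disjoint union of these cubes is the *gadget*. It has $(2|\Sigma|)^{O(h)}$ points per edge.

Partition the points into *classes* using the equivalence relation generated by these rules:

- Points with the same symbol are equivalent.
- All symbols $(u,\emptyset)$ are equivalent. Their class is the *source*.
- All symbols $(u,\Sigma)$ are equivalent. Their class is the *sink*.
- For edges $e=(u,v)$ and $e'=(u',v)$, and $S'\subseteq\Sigma'$ with $|S'|\le h$, the symbols $(u,\pi_e^{-1}S')$ and $(u',\pi_{e'}^{-1}S')$ are equivalent.

A *separating assignment* is a map $\xi$ from classes to $\{0,1\}$ that is $0$ on the source and $1$ on the sink.

**Lemma 4.2.** *If the instance has value $1$, some separating assignment is constant or a coordinate function on each cube. If some separating assignment has degree at most $h$ on each cube, the value is at least $1/(2h^4)$.*

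*Proof.* Given a satisfying labeling, set $\xi(u,S)=1$ exactly when $a_u\in S$. This respects all four rules. On a cube it equals $z_j$ if $a_u\in J_j$, and it is zero if there is no such $j$.

For the second claim, identify sets with their indicator vectors. A multilinear polynomial of degree at most $h$ is determined by its values on sets of size at most $h$, and these values can be prescribed freely. Let $p_u$ be the one that agrees with $\xi(u,\cdot)$ on these sets.

We claim that $p_u(S)=\xi(u,S)$ whenever $S$ is a union of at most $2h$ $e$-intervals for an edge $e$ at $u$. Use induction on $|S|$. If $|S|>h$, write $S$ as a disjoint union of $q$ intervals with $h<q\le2h$, splitting intervals if necessary. On the corresponding cube, both functions have degree less than $q$, so both have alternating sum zero. They agree at all other points by induction, so they agree at $S$.

In particular, $p_u(\emptyset)=0$, $p_u(\Sigma)=1$, and $p_u$ is Boolean on sets of size at most $2h$. The multilinear form of $p_u^2-p_u$ has degree at most $2h$ and vanishes on those sets. Hence $p_u$ is Boolean everywhere.

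For $e=(u,v)$, the Boolean function $S'\mapsto p_u(\pi_e^{-1}S')$ has degree at most $h$. By the claim and the fourth rule, it depends only on $v$. Call it $p_v$.

Every inclusion-minimal set on which $p_u$ or $p_v$ equals $1$ is nonempty. It has size at most $h$, because its monomial has coefficient $1$. Let $L_v$ be one such set for $p_v$. Let $L_u$ be the union of a maximal disjoint family of such sets for $p_u$. By (F3), $|L_u|\le2h^3$. By maximality, $L_u$ meets every set on which $p_u=1$, including $\pi_e^{-1}L_v$.

Independent uniform labels from these lists therefore satisfy each edge with probability at least $1/(2h^4)$. ∎

### 4.4. The hard quadratic programs

For a set $T$, let $E_T$ be the diagonal matrix equal to $1$ on $T$ and $-1$ elsewhere.

**Lemma 4.3.** *Let $0\prec D\preceq I\preceq M$, and let $P$ be SPD with $\operatorname{rank}P[T,T^c]\le r$. Suppose that*

$$
f^TE_TME_Tf\ge\gamma^kf^TMf \tag{4.3}
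$$

*on a subspace of dimension greater than $4r$. Then $\kappa_r(P,D+M)\ge\gamma^k/2$.*

*Proof.* Put $K=D+M$ and $E=E_T$, so that $M\preceq K\preceq2M$. The three relations

$$
f^TEKEf\le\lambda_{r+1}f^TEPEf,\qquad f^TEPEf=f^TPf,\qquad\lambda_{m-r}f^TPf\le f^TKf
$$

hold on subspaces of codimension at most $r$, $2r$, and $r$, respectively. Some nonzero $f$ satisfies all three and (4.3). Chaining them gives $\gamma^kf^TMf\le2\kappa_r(P,K)f^TMf$. ∎

**Theorem 4.4.** *There is an absolute constant $\alpha>0$ with the following property. Fix $\varepsilon\in(0,1)$, put $r=\lfloor m^{1-\varepsilon}\rfloor$, and choose one of the pairs*

$$
\text{(a)}\ \ \gamma_0=1+(\log m)^{-\alpha},\ \ \Gamma=2^{(\log m)^\alpha};\qquad
\text{(b)}\ \ \gamma_0=2^{(\log m)^{1-\alpha}},\ \ \Gamma=m^{1/\varepsilon}.
$$

*Consider rational QPs (1.1) with diagonal $H$, one equality constraint, at most $m^{1+\varepsilon}$ nonzeros in $C$, and $I\preceq M\preceq m^{O(1/\varepsilon)}I$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases.*

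1. *There is a partition into blocks of size at most $m^\varepsilon$ such that, for every positive diagonal $D$, the block Jacobi preconditioner $P$ of $D+M$ has $\kappa(P,D+M)\le\gamma_0$.*
2. *For every diagonal $D$ with $0\prec D\preceq I$, every $r$-separable SPD matrix $P$ has $\kappa_r(P,D+M)\ge2\Gamma$.*

*Proof.* We reduce from 3SAT and may assume that the formula size $n_\varphi$ is large.

*The index set.* Put $k=\lceil(\log n_\varphi)^{3\alpha}\rceil$. Let $h=(400k^3)^2$ in case (a) and $h=2k$ in case (b). Apply (F1) with $\eta=1/(3h^4)$ and build the gadget.

The quantities $h$, $1/\eta$, and $h\log(2|\Sigma||\Sigma'|)$ are all $k^{O(1)}$. Choose $\alpha$ small enough that they are $o(\log n_\varphi)$. The gadget is then built in polynomial time. Let $g$ be its number of points. If its source and sink coincide, Lemma 4.2 shows that the formula is unsatisfiable, and we stop.

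Let $N$ be the least square that is at least $\max(g,n_\varphi)^{\lceil2/\varepsilon\rceil}$. Orient the graph of (F4) arbitrarily. Place a copy of the gadget on each edge and $36g$ extra points at each vertex. At each vertex, merge its extra points, the sources of its outgoing copies, and the sinks of its incoming copies into one *vertex class*.

Every class has at most $44g$ points. The total number $m$ of points satisfies

$$
36gN\le m\le40gN,\qquad g\le m^{\varepsilon/2},\qquad\log m=\Theta(\log n_\varphi).
$$

*The matrix.* In case (a), let $\gamma=1+1/\lceil(\log m)^\alpha\rceil$, which is at least $1+1/k$. In case (b), let $\gamma$ be the least integer with $\gamma^k\ge4m^{\lceil1/\varepsilon\rceil}$, which is at least $16$. Since $k=\Theta((\log m)^{3\alpha})$, both choices satisfy $\gamma\le\gamma_0$ and $\gamma^k\ge4\Gamma$.

Let $G$ be block diagonal, with a block $G_q$ for each cube of dimension $q$ and an entry $1$ for each extra point. Let $\Pi$ be the orthogonal projector onto vectors that are constant on classes. Let $\omega$ be the least positive integer with $\omega^2\ge22g\gamma^{2h+k}$, and define

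$$
Q=I+(\omega-1)\Pi,\qquad M=QGQ .
$$

Then $I\preceq M\preceq O(g\gamma^{4h+k})I$. In case (a), $\gamma\le2$ and $h=o(\log m)$. In case (b), $4h+k=9k$ and $\gamma^k\le2^{k+2}m^{\lceil1/\varepsilon\rceil}$. Both give the stated bound on $M$.

*The QP.* Diagonalizing each cube by a Walsh matrix gives $G=WH_0^{-1}W^T$. Here $W$ has the block structure of $G$ and entries in $\{0,\pm1\}$, and $H_0$ is rational, positive, and diagonal. Take

$$
H=\operatorname{diag}(H_0,1),\quad A=[0\ \cdots\ 0\ \ 1],\quad C=[QW\ \ 0],\quad b=0,\quad c=0,\quad d=M\mathbf 1 .
$$

Since $CH^{-1}A^T=0$, formula (2.1) returns $M$. Each column of $C$ has $O(g)$ nonzeros, and all entries have polynomial bit length.

*Satisfiable formulas.* Use the assignment from Lemma 4.2 in every copy. The block of a vertex consists of its extra points, the points of value $0$ in its outgoing copies, and the points of value $1$ in its incoming copies. Its size is at most $44g\le m^\varepsilon$.

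Let $\widehat G$ be the block diagonal part of $G$ for this partition. Lemma 4.1(1) gives (4.1) for $G$ and $\widehat G$. No class is split, so $Q$ is block diagonal and the block diagonal part of $M$ is $Q\widehat GQ$. The two inequalities survive congruence by $Q$ and addition of $D$. This proves case 1.

*Unsatisfiable formulas.* Let $T$ be a balanced set with $\operatorname{rank}P[T,T^c]\le r$, and put $E=E_T$. Call an edge of the expander *bad* if $T$ splits a class meeting its copy, or if its two vertex classes lie on opposite sides. For each bad edge we find a nonzero $f$ satisfying (4.3), supported on the classes that meet its copy.

Suppose first that such a class contains $i\in T$ and $j\notin T$. Take $f=\mathbf e_i-\mathbf e_j$. Then $Qf=f$, so $f^TMf\le2\gamma^{2h}$. On the other hand,

$$
f^TEMEf\ge\|Q(\mathbf e_i+\mathbf e_j)\|^2\ge\frac{4\omega^2}{44g}\ge2\gamma^{2h+k}.
$$

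Otherwise $T$ or its complement defines a separating assignment on the copy. By Lemma 4.2 and the choice of $\eta$, it has degree greater than $h$ on some cube. By Lemma 4.1, some $f_0$ supported on that cube has $f_0^TEGEf_0>\gamma^kf_0^TGf_0$. The matrices $E$ and $Q$ commute on unsplit classes, so $f=Q^{-1}f_0$ satisfies (4.3).

We next count bad edges. Each of $T$ and $T^c$ has at least $12gN$ points, of which at least $8gN$ are extra points. Each therefore meets at least $2N/9$ vertex classes. If at least $N/9$ vertex classes are split, at least $N/18$ edges are bad. If not, each side contains at least $N/9$ whole vertex classes, and (F4) gives $\Omega(N)$ bad edges.

Because degrees are bounded, we can greedily select $\Omega(N)$ bad edges so that no edge of the graph touches two of them. For distinct selected edges, the vectors $Qf$ are supported on different diagonal blocks of $G$, and the same holds for the vectors $QEf$. Thus (4.3) holds on the span of the selected vectors $f$. Its dimension is

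$$
\Omega(N)=\Omega(m^{1-\varepsilon/2})>4r.
$$

Lemma 4.3 gives case 2. ∎

**Corollary 4.5.** *Unless P = NP, no polynomial-time algorithm that always returns a rational $r$-separable SPD matrix $P$ achieves $\kappa_r(P,I+M)\le\Gamma$ on all instances in case 1 of Theorem 4.4.*

*Proof.* The quantity $\kappa_r(P,I+M)$ can be approximated within a factor $1.1$ in polynomial time. This would distinguish the two cases. ∎

The restriction $D\preceq I$ is met by the IPM itself. On the central path of the constructed QP, $s=M(\nu-\mathbf 1)$. Hence $\|\nu-\mathbf 1\|^2\le s^T(\nu-\mathbf 1)\le m\mu$. For every $\mu\le1/(4m)$ we get $\nu_i\ge1/2$ and $D_{ii}=\mu/\nu_i^2\le1$.

## 5. Our approach: overlapping blocks chosen once

### 5.1. Construction of the preconditioner

Let $M_0=D_0+M$ for a diagonal $D_0\succeq0$. We treat every $D\succeq D_0$. One may take $D_0=0$ if $M$ is nonsingular. Otherwise $D_0$ is a positive lower bound on the diagonals met during the run.

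**Assumption A.** The matrix $M_0$ is rational and is scaled so that $I\preceq M_0\preceq\bar\kappa I$. Some unknown block diagonal SPD matrix $P_*$, with blocks of size at most $\beta$, has $\kappa(P_*,M_0)\le\gamma$. The bounds $\beta$, $\gamma$, and $\bar\kappa$ are given.

In the setup phase, we find a symmetric matrix $X$ satisfying

$$
X_{ii}=1,\qquad0\preceq X\preceq2\beta I,\qquad M_0\circ X\preceq3\gamma M_0,\qquad M_0^{-1}\circ X\preceq3\gamma M_0^{-1}. \tag{5.1}
$$

For an integer $t\ge1$, put

$$
\gamma_1=(3\gamma)^{t+2},\qquad\zeta=\bigl\lceil(4\beta\bar\kappa\gamma_1)^{1/t}\bigr\rceil^{-1},\qquad S_i=\{j:|X_{ij}|\ge\zeta\}.
$$

Since $\sum_jX_{ij}^2=(X^2)_{ii}\le2\beta$, each $S_i$ has at most

$$
\beta'=2\beta/\zeta^2=O\bigl(\beta\gamma^6(\beta\bar\kappa)^{2/t}\bigr) \tag{5.2}
$$

elements. Let $R_i$ restrict a vector to $S_i$. For $K=D+M$, we use the one-level additive Schwarz preconditioner [21], whose inverse is

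$$
B=\sum_{i=1}^mB_i,\qquad B_i=R_i^T(R_iKR_i^T)^{-1}R_i. \tag{5.3}
$$

The analysis uses two ideas from elsewhere. Entrywise multiplication by a correlation matrix is covariance tapering [22]. Entrywise powers of a Gram matrix are a standard way to suppress small inner products when rounding semidefinite programs [23].

### 5.2. Spectral analysis of the preconditioned matrix

We use the Schur product theorem and the inequality $\|U\circ V\|\le\|U\|\|V\|$ without further comment.

**Lemma 5.1.** *Under Assumption A, a solution of (5.1) can be found in polynomial time.*

*Proof.* Let $X^*_{ij}$ be $1$ if $i$ and $j$ share a block of $P_*$, and $0$ otherwise. Then $0\preceq X^*\preceq\beta I$. Scale $P_*$ so that $P_*\preceq M_0\preceq\gamma P_*$. It follows that

$$
M_0\circ X^*\preceq\gamma P_*\preceq\gamma M_0,\qquad M_0^{-1}\circ X^*\preceq P_*^{-1}\preceq\gamma M_0^{-1}.
$$

Consider $(1-1/\bar\kappa)X^*+I/\bar\kappa+U$, where $U$ is symmetric with zero diagonal and $\|U\|\le1/\bar\kappa$. Its eigenvalues lie in $[0,\beta+1]$. It satisfies the last two constraints of (5.1) with the constant $\gamma+2\le3\gamma$.

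The bounded feasible set thus contains a ball of radius $1/\bar\kappa$ in the space of symmetric matrices with unit diagonal. The ellipsoid method finds a feasible point in polynomial time [24]. ∎

Let $Y_{ij}=X_{ij}^{t+2}$. Let $Y'$ be $Y$ with the entries $(i,j)$, $j\notin S_i$, set to zero. Put $\gamma_2=2\gamma_1$.

**Lemma 5.2.** *For every diagonal $D'\succeq0$, let $K=D'+M_0$. Both $Z=K$ and $Z=K^{-1}$ satisfy*

$$
\gamma_2^{-1}Z\preceq Z\circ Y'\preceq\gamma_2Z .
$$

*Proof.* By continuity, assume $D'\succ0$. The matrix $Y$ is positive semidefinite with unit diagonal. Iterating (5.1) gives $M_0\circ Y\preceq\gamma_1M_0$ and $M_0^{-1}\circ Y\preceq\gamma_1M_0^{-1}$. In particular, $K\circ Y\preceq\gamma_1K$.

Write $Y=\sum_ay_ay_a^T$, so that $v^T(Z\circ Y)v=\sum_a\|y_a\circ v\|_Z^2$. We use the identity

$$
\|v\|_{K^{-1}}^2=\min_{v=v_1+v_2}\bigl(\|v_1\|_{D'^{-1}}^2+\|v_2\|_{M_0^{-1}}^2\bigr).
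$$

Take an optimal splitting of $v$, and split each $y_a\circ v$ as $y_a\circ v_1+y_a\circ v_2$. Summing over $a$ gives $K^{-1}\circ Y\preceq\gamma_1K^{-1}$.

Since $Y$ has unit diagonal, $v^Tf=\sum_a(y_a\circ v)^T(y_a\circ f)$. The Cauchy–Schwarz inequality gives

$$
(v^Tf)^2\le v^T(Z\circ Y)v\cdot f^T(Z^{-1}\circ Y)f .
$$

Taking $f=Zv$ and using the upper bound for $Z^{-1}$ yields $Z\circ Y\succeq Z/\gamma_1$.

Finally, every absolute row sum of $Y-Y'$ is at most $2\beta\zeta^t\le1/(2\bar\kappa\gamma_1)$. Also $D'+I\preceq K\preceq\bar\kappa(D'+I)$, so a diagonal scaling gives $Z$ condition number at most $\bar\kappa$. Diagonal scaling commutes with entrywise multiplication. Therefore $\pm Z\circ(Y-Y')\preceq Z/(2\gamma_1)$, which proves the lemma. ∎

**Theorem 5.3.** *Under Assumption A, the sets $S_1,\dots,S_m$, of size at most $\beta'$ in (5.2), are computed in time polynomial in the input size and $t$. For every diagonal $D\succeq D_0$, the preconditioner (5.3) satisfies*

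$$
\kappa(B^{-1},D+M)\le4\gamma_2^{2t+2}\beta'^3\bar\kappa^{1/t}\le\beta^3(3\gamma)^{O(t^2)}(\beta\bar\kappa)^{7/t}.
$$

*Proof.* The first statement follows from Lemma 5.1. Scale $K=D+M$ on both sides by $(D-D_0+I)^{-1/2}$, so that $I\preceq K\preceq\bar\kappa I$. This does not change the spectrum of $BK$. For $\tau\ge0$, the matrix $K_\tau=K+\tau I$ is a diagonal scaling of a matrix covered by Lemma 5.2. That lemma therefore applies to $K_\tau$.

*Largest eigenvalue.* Fix $v$ and put $u_i=B_iv$. Then $\sum_i\|u_i\|_K^2=v^TBv$.

Let $K'=K\circ Y'$. The product $u_i^TK'u_j$ vanishes unless $j$ is within three steps of $i$ in the graph of $Y'$. For each $i$ there are at most $\beta'^3$ such $j$. Hence

$$
\|Bv\|_K^2\le\gamma_2\Bigl\|\sum_iu_i\Bigr\|_{K'}^2\le\gamma_2\beta'^3\sum_i\|u_i\|_{K'}^2\le\gamma_2^2\beta'^3\,v^TBv .
$$

Since $(v^TBv)^2\le\|v\|_{K^{-1}}^2\|Bv\|_K^2$, we obtain $B\preceq\gamma_2^2\beta'^3K^{-1}$.

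*Smallest eigenvalue.* For any nonzero $f$ supported on $S_i$, the Cauchy–Schwarz inequality gives

$$
B_i\succeq ff^T/(f^TKf). \tag{5.4}
$$

Taking $f=\mathbf e_i$ and summing shows that $B\succeq I/\bar\kappa\succeq K_{\bar\kappa}^{-1}$.

For $\tau>0$, let $V=K_\tau^{-1}\circ Y'$. Lemma 5.2 gives $V\succeq K_\tau^{-1}/\gamma_2$ and $VK_\tau V\preceq\gamma_2V$. The column $f=V\mathbf e_i$ is supported on $S_i$ and satisfies $f^TKf\le\gamma_2V_{ii}\le\gamma_2/\tau$. Summing (5.4) over these columns yields

$$
\tau V^2\preceq\gamma_2B .
$$

Put $\theta=\bar\kappa^{1/t}$. Every symmetric $U$ satisfies $K_{\theta\tau}^{-1}\succeq2U-UK_{\theta\tau}U$. With $U=V/\gamma_2$ and $K_{\theta\tau}\preceq K_\tau+\theta\tau I$, this gives

$$
K_{\theta\tau}^{-1}\succeq\frac{V}{\gamma_2}-\frac{\theta\tau V^2}{\gamma_2^2}\succeq\frac{K_\tau^{-1}}{\gamma_2^2}-\frac{\theta B}{\gamma_2}.
$$

Equivalently, $K_\tau^{-1}\preceq\gamma_2^2K_{\theta\tau}^{-1}+\gamma_2\theta B$. Apply this for $\tau=1,\theta,\dots,\theta^{t-1}$. Since $\gamma_2\ge2$,

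$$
K^{-1}\preceq2K_1^{-1}\preceq2\gamma_2^{2t}\bigl(K_{\bar\kappa}^{-1}+\theta B\bigr)\preceq4\gamma_2^{2t}\theta B .
$$

Combining the two eigenvalue bounds with (5.2) proves the theorem. ∎

**Corollary 5.4.** *Suppose Assumption A holds with $\bar\kappa=m^{O(1)}$ and $\gamma=m^{o(1)}$. Then the blocks can be chosen with size $\beta m^{o(1)}$ and condition number $\beta^3m^{o(1)}$ for all $D\succeq D_0$. In exact arithmetic, preconditioned CG reduces the energy-norm error by a factor $\delta\le1/2$ in $\beta^{3/2}m^{o(1)}\log(1/\delta)$ iterations.*

*Proof.* Take $t=\lceil(\log m/\log(3\gamma))^{1/3}\rceil$ and apply the standard Chebyshev bound for CG. ∎

The construction can also replace the factorization of $P_H$. Suppose Assumption A holds with $CH^{-1}C^T$ in place of $M$, and build $B$ from $P_H$. By (2.1), $P_H-K$ has rank at most $m_1$. If $m_1<m/2$, interlacing then gives the bound of Theorem 5.3 for $\kappa_{m_1}(B^{-1},K)$.

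## 6. Performance model

Let $c_K$ be the cost of one product with $K$, using the stored factors of $F$. Table 2 lists the work for the method of Section 5. The setup does not depend on $b$, $c$, or $d$. It can therefore be shared by QPs that differ only in these vectors, provided $D\succeq D_0$.

| Stage | Frequency | Work |
|---|---|---|
| Form $M$ | once | one factorization of $F$, plus $O(mc_K)$ |
| Choose the blocks | once | the semidefinite program (5.1) |
| Factorize the blocks | each IPM iteration | $O(m\beta'^3)$ |
| Apply $K$ and $B$ | each CG iteration | $c_K+O(m\beta'^2)$ |

*Table 2. Cost components of the overlapping preconditioner.*

Under the assumptions of Corollary 5.4, with $\beta=m^{o(1)}$, each Newton system costs $(c_K+m)\,m^{o(1)}\log(1/\delta)$ operations after setup. This is within a factor $m^{o(1)}$ of the standard bound for the hidden block preconditioner.

## 7. Conclusion

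The fixed Schur complement of [1] allows the structure of a preconditioner to be chosen once for an entire run. Unless P = NP, that choice cannot be made even approximately well in polynomial time among separable preconditioners. Overlapping blocks can be chosen in polynomial time, and under the assumptions of Corollary 5.4 they compete with the best disjoint blocks.

Theorem 4.4 bounds spectra rather than CG iteration counts, and it applies only to the separable class. The hard matrices $M$ themselves have sparse inverses, so the theorem does not say that they are hard to invert. Theorem 5.3 has a polynomial but expensive setup, which we have not tested numerically. It remains open whether a polynomial-time multilevel construction can compete with every spectrally equivalent preconditioner of small treewidth.
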